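\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Power System Electromagnetic Transient Stability: Counterexamples to Global Convergence and a Two-Machine Theorem Under Strong Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether generators regain synchronism after a large disturbance is hard to decide when the inductor and capacitor dynamics are retained. Jiang, Lagoa, and Li assert that a synchronized limit cycle of such a model, whenever one exists, attracts every solution. We show that this theorem is false, so it has no proof at full strength. Their two-machine system has at least two synchronized cycles whenever its two halves are identical. Their underlying contraction theorem also fails, already for a linear time-varying system in the plane. We then give a short proof of a restricted replacement. For two machines on an arbitrary lossy network, under an explicit and conservative damping inequality, the existence of a synchronized cycle implies that every solution converges to some synchronized cycle. If, in addition, there are exactly two cycles and both are nondegenerate, one attracts almost every solution. The first of these conclusions can fail for two machines with large inertia, and for four machines that satisfy the inequality. The examples can be checked by hand.
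\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{power} system is transiently stable if its generators return to synchronous operation after a large disturbance. In an electromagnetic model, the stator currents, line currents, and bus voltages are state variables, and synchronous operation is a periodic orbit whose frequency is set by the system itself. The main theorem of Jiang, Lagoa, and Li~\cite[Props.~5 and~6]{JLL} makes the following assertion about synchronous generators (SGs) with constant field current and constant impedance loads:
\begin{quote}
(S) If the system has a synchronized limit cycle, then all solutions converge to that cycle.
\end{quote}
Three other lines of work bear on this assertion.

The first concerns one SG connected to an infinite bus. Almost global convergence is known under conditions on the parameters~\cite{BSOE,NW}. The bus fixes the frequency, so these results do not cover an islanded network.

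The second concerns islanded systems. Steady states of two identical machines and their stability are studied in~\cite{LRS,WV,KRP}. The closest of these to our positive result is that of Weiss and Venezian~\cite{WV}, whose sufficient conditions give convergence when the two machines start close to each other. For general networks, Jiang~\cite{Jiang} obtains local orbital stability after adding rotor-angle feedback.

The third supplies methods for systems that are periodic in an angle. The cell structures of Leonov and Noldus use a sign-indefinite function to bound the unrolled angle; see~\cite{BSOE,SEO}. Smith~\cite{Smith} derives convergence from an indefinite function of the difference of two solutions, and Forni and Sepulchre~\cite{FS} use invariant cones of the linearization to analyze the overdamped pendulum. Our convergence proof applies these ideas to the electromagnetic model.

The global results among these all restrict the parameters, whereas (S) does not. This raises the question: \emph{What does the existence of a synchronized cycle imply about the other solutions?}

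It does not imply (S). After setting up the model in Section~\ref{sec_background}, we disprove (S) and its two natural weakenings in Section~\ref{sec_negative}. Section~\ref{sec_stability} gives what we can prove in its place, and Section~\ref{sec_test} works out an example. No result of~\cite{JLL} is used. The contributions are the following.
\begin{itemize}
\item Assertion (S) is disproved for the two-machine system of~\cite{JLL}. It stays false if ``all solutions'' is weakened to ``almost all,'' or ``that cycle'' to ``some cycle.'' The contraction theorem~\cite[Prop.~1]{JLL} is disproved as well.
\item For two machines satisfying the damping inequality (\ref{E:damping}), the version with ``some cycle'' is proved from one differential inequality. The machines may differ and the topology is arbitrary. Convergence to one cycle is almost global if there are exactly two cycles, both nondegenerate.
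\item For any number of machines satisfying (\ref{E:damping}), convergence to a cycle is shown to be equivalent to convergence of the angle differences. A four-machine example shows that the existence of a cycle does not force it.
\end{itemize}

{\it Notation:} We write $j=\sqrt{-1}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\vect e_k$ for the $k$th coordinate vector. The Euclidean, sum, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. Norms of $C^1$ functions are locally Lipschitz, and inequalities for their derivatives are meant for almost every $t$.

\section{Background}\label{sec_background}

\subsection{Electromagnetic Model}

Consider $m$ SGs connected to loaded shunt capacitors and R--L lines. Let $\vect z\in\mathbb C^n$ list the $m$ stator currents, followed by the bus voltages and line currents, in $\alpha\beta$-coordinates. The model of~\cite[Sec.~IV]{JLL}, which builds on~\cite{Fiaz}, is\footnote{We use the swing equation of~\cite[Sec.~IV-A and (26)]{JLL}. The extra factor $\omega$ in~\cite[(21)]{JLL} is a misprint.}
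\begin{subequations}\label{E:model}
\begin{align}
\matr M\dot{\vect z}&=(\matr W-\matr D)\vect z-\sum_{k=1}^m j\psi_k\omega_ke^{j\theta_k}\vect e_k,\label{E:network}\\
J_k\dot\omega_k&=T_k-F_k\omega_k-\Re\{j\psi_ke^{-j\theta_k}z_k\},\label{E:swing}\\
\dot\theta_k&=\omega_k .
\end{align}
\end{subequations}
The inertias $J_k$, damping constants $F_k$ (including droop), torques $T_k$, and field fluxes $\psi_k$ are positive. The positive diagonal matrix $\matr M$ holds the inductances and capacitances. The diagonal matrix $\matr D$ holds the resistances and load admittances, with $\Re D_{ii}>0$. The network matrix $\matr W$ is real and skew-symmetric. The Hamiltonian $H=\frac12\sum_kJ_k\omega_k^2+\frac12\vect z^\herm\matr M\vect z$ satisfies
\begin{equation}\label{E:energy}
\dot H=\sum_k(T_k\omega_k-F_k\omega_k^2)-\Re\{\vect z^\herm\matr D\vect z\}.
\end{equation}

In the two-machine system of~\cite{JLL}, SGs 1 and 2 feed buses 3 and 4, which lines 6 and 7 join to the middle bus 5. Thus $\vect z=[I_1,I_2,V_3,V_4,V_5,I_6,I_7]^\tran$, and the positive entries of $\matr W$ are
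\begin{equation*}
W_{13}=W_{24}=W_{63}=W_{74}=W_{56}=W_{57}=1.
\end{equation*}
We call this system \emph{symmetric} if the machines share the same $J,F,\psi$ and the exchange $1\leftrightarrow2$, $3\leftrightarrow4$, $6\leftrightarrow7$ preserves $\matr M$ and $\matr D$. The exchange always preserves $\matr W$. The torques are allowed to differ.

\subsection{Synchronized Cycles}

\begin{definition}
A \emph{synchronized cycle} is the orbit of a solution with $\omega_k\equiv\bar\omega$ for all $k$ and $\vect z(t)=e^{j\bar\omega t}\vect z(0)$. A solution \emph{converges} to it if its distance to this orbit tends to zero. \hfill$\lozenge$
\end{definition}

The matrix $\matr Y(\omega)=(j\omega\matr M+\matr D-\matr W)^{-1}$ exists for real $\omega$, since the matrix being inverted has positive-definite Hermitian part. Moreover, $\omega\matr Y(\omega)$ is bounded. Solving (\ref{E:network}) for a sinusoidal $\vect z$ and substituting in (\ref{E:swing}), we find that a frequency $\bar\omega$ and initial angles $\theta$ give a synchronized cycle exactly when
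\begin{equation}\label{E:balance}
T_k=F_k\bar\omega+\tau_k(\bar\omega,\theta),\qquad k=1,\ldots,m,
\end{equation}
where
\begin{equation*}
\tau_k(\omega,\theta)=\omega\sum_{l=1}^m\psi_k\psi_l\Re\{Y_{kl}(\omega)e^{j(\theta_l-\theta_k)}\}.
\end{equation*}
The inertias do not appear in (\ref{E:balance}), and $T_k>0$ forces $\bar\omega\neq0$. A symmetric system has $Y_{11}=Y_{22}$ and $Y_{12}=Y_{21}$; in that case we put $Y_\pm=Y_{11}\pm Y_{12}$.

\subsection{Flux Coordinates}

We use the stator flux linkages in place of the currents, a standard choice that also appears in~\cite{Jiang}. Define
\begin{gather*}
\matr A=\matr M^{-\frac12}(\matr D-\matr W)\matr M^{-\frac12},\qquad a_k=\psi_k/\sqrt{M_{kk}},\\
\vect g_k=a_k\matr A\vect e_k,\qquad
\vect x=\matr M^{\frac12}\vect z+\sum_ka_ke^{j\theta_k}\vect e_k .
\end{gather*}
Then (\ref{E:network}) becomes $\dot{\vect x}=-\matr A\vect x+\sum_ke^{j\theta_k}\vect g_k$, whose forcing is bounded regardless of the rotor speeds. Set
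\begin{equation*}
\gamma=\min_i\frac{\Re D_{ii}}{M_{ii}},\qquad \rho=\frac1\gamma\sum_k\|\vect g_k\|.
\end{equation*}
Since $\Re\{\vect v^\herm\matr A\vect v\}\geq\gamma\|\vect v\|^2$ for all $\vect v$,
\begin{equation}\label{E:ball}
\tfrac{d}{dt}\|\vect x\|\leq-\gamma(\|\vect x\|-\rho).
\end{equation}
Hence the ball $\|\vect x\|\leq r$ is forward invariant if $r\geq\rho$, and every solution enters it if $r>\rho$. Solutions exist for all time because (\ref{E:model}) has linear growth.

With $\vect y=e^{-j\theta_1}\vect x$ and $\delta_k=\theta_k-\theta_1$, the angle $\theta_1$ drops out:
\begin{subequations}\label{E:reduced}
\begin{align}
\dot{\vect y}&=-\matr A\vect y-j\omega_1\vect y+\sum_ke^{j\delta_k}\vect g_k,\label{E:y}\\
J_k\dot\omega_k&=T_k-F_k\omega_k+a_k\Im\{e^{-j\delta_k}y_k\},\label{E:omega}\\
\dot\delta_k&=\omega_k-\omega_1.\label{E:delta}
\end{align}
\end{subequations}
A synchronized cycle is the product of the $\theta_1$-circle with an equilibrium of (\ref{E:reduced}). Convergence to the cycle and its orbital stability are therefore equivalent to convergence to that equilibrium and its stability. For $m=2$ we write $\delta$ for $\delta_2$.

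\section{Obstructions to Global Convergence}\label{sec_negative}

\subsection{The Power System Model}

The proofs of the following three results are in the Appendix. The first already disproves (S).

\begin{proposition}[Two Cycles]\label{prop_two}
Every symmetric two-machine system with $T_1=T_2$ has a synchronized cycle with $\delta=0$ and another with $\delta=\pi$. On the latter, $V_5=0$ and $I_6+I_7=0$. Neither attracts all solutions. \hfill$\lozenge$
\end{proposition}

Breaking the symmetry does not restore global stability, because of the topological obstruction of Bhat and Bernstein~\cite{BB}.

\begin{proposition}[No Global Stability]\label{prop_topology}
For $m\geq2$, no synchronized cycle of (\ref{E:model}) is both orbitally stable and globally attractive. \hfill$\lozenge$
\end{proposition}

One might still hope that all solutions, or at least almost all, reach some synchronized cycle.

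\begin{proposition}[Persistent Slip]\label{prop_slip}
Consider a symmetric two-machine system with $T_1\neq T_2$ that has a synchronized cycle.
\begin{enumerate}
\item[(i)] For all sufficiently large $J$, there is a nonempty open set of initial states from which $|\omega_2-\omega_1|$ stays bounded away from zero.
\item[(ii)] Merge the middle buses of two copies of the system, adding their capacitances and load admittances. For every $J$, the resulting four-machine system has both a synchronized cycle and a solution whose rotors run at two different constant speeds. \hfill$\lozenge$
\end{enumerate}
\end{proposition}

Section~\ref{sec_unequal} exhibits such a system for every $F>0$. Part (i) is the analogue of the coexistence of rest and rotation in a lightly damped pendulum with constant torque~\cite{LHM}.

\subsection{The Contraction Theorem}

The argument for (S) in~\cite{JLL} starts from its Proposition~1, which concerns $\dot{\vect x}=(\matr J-\matr R)\nabla H(t,\vect x)$. There $\matr J$ is skew-Hermitian and invertible, $\matr R\succ0$ is constant, and $H\geq0$ is uniformly strictly convex and vanishes exactly at the origin. The claim is that a quotient distance between any two solutions decays exponentially. This distance is the infimum of $\int\|\mathcal P\sigma'(s)\|\,ds$ over curves $\sigma$ joining the two points. The norm is weighted by $\matr R^{-1}$, and $\mathcal P$ subtracts a real multiple of $\matr J\nabla H$ from its argument~\cite[(14)--(16)]{JLL}.

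For a counterexample, take $x\in\mathbb C$, $\matr J=3j$, $\matr R=1$, and
\begin{equation*}
H(t,x)=\tfrac12(\Re v)^2+(\Im v)^2,\qquad v=e^{-4jt}x .
\end{equation*}
The Hessian has eigenvalues $1$ and $2$, so all the hypotheses hold. We have $\nabla H=e^{4jt}(\Re v+2j\Im v)$ and
\begin{equation*}
(3j-1)(2-2j)=4j(2-j).
\end{equation*}
Thus $x_c(t)=c(2-j)e^{4jt}$ is a solution for each real $c$, and $H\equiv3c^2$ along it.

Since $\matr J\nabla H$ is orthogonal to $\nabla H$ and $|\nabla H|\leq2\sqrt H$, every curve satisfies $|\frac{d}{ds}\sqrt{H(t,\sigma(s))}|\leq|\mathcal P\sigma'(s)|$ away from the origin. The quotient distance between $x_1(t)$ and $x_2(t)$ is therefore at least $\sqrt3$ for all $t$. This disproves~\cite[Prop.~1]{JLL}. The Hamiltonians along the two solutions do not approach each other either.

\begin{remark}
Obstructions to ordinary contraction of port-Hamiltonian systems with convex Hamiltonians are given in~\cite[Prop.~2]{BOP} and~\cite{SB}. The example shows that passing to the quotient distance does not remove the difficulty. \hfill$\lozenge$
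\end{remark}

\section{Stability of the Strongly Damped Power System}\label{sec_stability}

Put $a=\sum_ka_k$, $F_{\min}=\min_kF_k$, and
\begin{equation*}
\lambda=\tfrac12\min\{\gamma,F_1/J_1,\ldots,F_m/J_m\}.
\end{equation*}
The results of this section assume the damping inequality
\begin{equation}\label{E:damping}
\lambda F_{\min}>8a\rho .
\end{equation}
It involves neither the torques nor a steady state. For a given network, fluxes, and inertias, it holds once all $F_k$ are large enough. The proofs are again in the Appendix.

\subsection{Reduction to the Rotor Angles}

Fix $r>\rho$ such that $\kappa=8ar/F_{\min}<\lambda$, and define the norm
\begin{equation*}
N(\vect y,\omega)=p\|\vect y\|+q\sum_kJ_k|\omega_k|,
\end{equation*}
where $q=8/(3F_{\min})$ and $p=2aq/\gamma$. All the positive results come from the next estimate.

\begin{lemma}\label{lem_main}
Assume (\ref{E:damping}). Let $(\vect y,\omega)$ and $(\tilde{\vect y},\tilde\omega)$ solve (\ref{E:y})--(\ref{E:omega}) with arbitrary continuous real angle inputs $\delta(t)$ and $\tilde\delta(t)$, and let $\Delta$ denote their differences. While $\|\tilde{\vect y}\|\leq r$, the function $N=N(\Delta\vect y,\Delta\omega)$ satisfies
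\begin{equation}\label{E:key}
\dot N\leq-\lambda N-\|\Delta\omega\|_1+\kappa\|\Delta\delta\|_\infty .
\end{equation}
Along a solution of (\ref{E:reduced}) with $\|\vect y\|\leq r$, the same inequality holds with $(\dot{\vect y},\dot\omega,\dot\delta)$ in place of $(\Delta\vect y,\Delta\omega,\Delta\delta)$. \hfill$\lozenge$
\end{lemma}

\begin{proposition}[Angle Criterion]\label{prop_angles}
Assume (\ref{E:damping}), with any $m\geq1$.
\begin{enumerate}
\item[(i)] For each constant $\delta$, the system (\ref{E:y})--(\ref{E:omega}) has a unique equilibrium $(\vect y^\star(\delta),\omega^\star(\delta))$. It has a Hurwitz Jacobian and depends smoothly on $\delta$.
\item[(ii)] A solution of (\ref{E:model}) converges to a synchronized cycle if and only if its angle differences converge. \hfill$\lozenge$
\end{enumerate}
\end{proposition}

In particular, for a single machine, (\ref{E:damping}) implies that there is exactly one synchronized cycle and that (S) holds.

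\subsection{Stability of the Two-Machine System}

For $m=2$, define the \emph{slip function} $h(\delta)=\omega_2^\star(\delta)-\omega_1^\star(\delta)$ on $\mathbb T$. Its zeros correspond one-to-one to the synchronized cycles. We call a cycle \emph{nondegenerate} if the zero is simple. An equilibrium of (\ref{E:y}) is the sinusoidal network response at frequency $\omega_1$, so $h$ can be found from
\begin{equation}\label{E:frozen}
F_k\omega_k^\star=T_k-\tau_k(\omega_1^\star,\delta),\qquad k=1,2.
\end{equation}
Here $|\tau_k(\omega_1^\star,\delta)|\leq a_k\rho$ by (\ref{E:ball}) and (\ref{E:omega}).

\begin{proposition}[Two-Machine Convergence]\label{prop_final}
Consider (\ref{E:model}) with $m=2$ and any network, and assume (\ref{E:damping}).
\begin{enumerate}
\item[(i)] If a synchronized cycle exists, then every solution converges to a synchronized cycle, which may depend on the solution.
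\item[(ii)] If none exists, then along every solution the unrolled angle $\delta$ is unbounded and eventually strictly monotone.
\item[(iii)] A cycle at which $h'>0$ attracts only a set of measure zero. If there are exactly two cycles and both are nondegenerate, then almost every solution converges to the one at which $h'<0$. \hfill$\lozenge$
\end{enumerate}
\end{proposition}

\begin{remark}
The hypothesis of (iii) is easy to check for stiff droop. Let $F_k=F$ and $T_k=F\omega_0+P_k$ with $\omega_0>0$, and let $F\to\infty$ with the other data fixed. By (\ref{E:frozen}), $\omega_1^\star\to\omega_0$ and $(\omega_1^\star)'=-\partial_\delta\tau_1/(F+\partial_\omega\tau_1)\to0$ uniformly. Hence $Fh$ tends in $C^1$ to
\begin{equation*}
P_2-P_1+\tau_1(\omega_0,\delta)-\tau_2(\omega_0,\delta),
\end{equation*}
which is a constant plus a sinusoid. If this function takes both signs, it has exactly two zeros, both simple. For large $F$ the same is true of $h$, and (\ref{E:damping}) holds. \hfill$\lozenge$
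\end{remark}

\section{Numerical Examples}\label{sec_test}

Take the symmetric two-machine system with $\psi=1$ and
\begin{equation*}
\matr M=\matr D=\mathrm{diag}(1,1,1,1,2,1,1).
\end{equation*}
Put $\xi=1+j\omega$. Each half is a ladder with series impedance $\xi$, shunt admittance $\xi$, and series impedance $\xi$. It ends in the admittance $\xi$ under in-phase excitation and in a short circuit under antiphase excitation. Therefore
\begin{equation*}
Y_+=\frac{\xi^3+2\xi}{\xi^4+3\xi^2+1},\qquad Y_-=\frac{\xi^2+1}{\xi^3+2\xi}.
\end{equation*}
At $\omega=1$ these equal $\frac{8-4j}{15}$ and $\frac{2-j}{4}$, respectively.

\subsection{A Cycle That Attracts Almost No Solution}

Let $J=F=100$ and $T_1=T_2=T=100+\frac8{15}$. By (\ref{E:balance}), there is an in-phase cycle with $\bar\omega=1$. We have $\gamma=1$, $\lambda=\frac12$, $a=2$, and $\rho=2\sqrt2$, so (\ref{E:damping}) reads $50>32\sqrt2$ and holds. Equation (\ref{E:frozen}) gives
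\begin{equation*}
h(\delta)=-\frac{2\omega_1^\star}{F}\,\Im\{Y_{12}(\omega_1^\star)\}\sin\delta .
\end{equation*}
It also gives $|100\,\omega_1^\star-T|\leq2\sqrt2$, so that $\omega_1^\star>0$ and $0.95\leq(\omega_1^\star)^2\leq1.07$. Now $Y_{12}=\frac12(Y_+-Y_-)=-1/(2d)$, where $d=\xi^7+5\xi^5+7\xi^3+2\xi$. On this frequency range,
\begin{align*}
\Im\{d\}/\omega&=55-92\omega^2+26\omega^4-\omega^6\\
&<55-87+30<0 .
\end{align*}
Thus $\Im Y_{12}<0$, and $h$ is $\sin\delta$ times a positive function. There are exactly two cycles, both nondegenerate. By Proposition~\ref{prop_final}, the in-phase cycle attracts a set of measure zero, and almost every solution converges to the antiphase cycle.

The two cycles also store different energies. Here (\ref{E:energy}) is $\dot H=T(\omega_1+\omega_2)-2H$, so $H=T\bar\omega$ on a cycle. The antiphase frequency is not $1$, because $\Re Y_-(1)\neq\frac8{15}$. The Hamiltonian therefore has no limit common to all solutions, contrary to the use of the convergence principle in~\cite[Sec.~IV]{JLL}.

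\subsection{Unequal Torques}\label{sec_unequal}

Keep the network and let $F,J>0$ be arbitrary. Since $\Re Y_{11}(1)=\frac{62}{120}$ and $\Im Y_{12}(1)=-\frac1{120}$, the torques
\begin{equation*}
T_1=F+\tfrac{63}{120},\qquad T_2=F+\tfrac{61}{120}
\end{equation*}
satisfy (\ref{E:balance}) with $\bar\omega=1$ and $\delta=\pi/2$. Proposition~\ref{prop_slip} applies. Its four-machine system has $\gamma=1$, $a=4$, and $\rho=4\sqrt2$, so it satisfies (\ref{E:damping}) whenever $J=F\geq400$.

\subsection{Discussion}

The last example shows that Proposition~\ref{prop_final}(i) becomes false if either (\ref{E:damping}) or the restriction on $m$ is simply deleted. We do not settle the case $m=3$ under (\ref{E:damping}), nor give conditions for almost global convergence of larger networks. Inequality (\ref{E:damping}) is only sufficient. The machine data in~\cite[Table~I]{JLL} miss it by many orders of magnitude, so our positive results do not certify the simulations reported there. Those simulations do not conflict with Proposition~\ref{prop_two}, since random initial states cannot be expected to detect a cycle whose basin has measure zero.

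\section{Conclusion}

The existence of a synchronized cycle does not make the electromagnetic power system model globally stable. Likewise, constant damping and a uniformly strictly convex Hamiltonian do not imply contraction in the quotient distance. For two machines satisfying (\ref{E:damping}), the existence of a cycle does imply that every solution synchronizes. The proof needs only flux coordinates and one weighted norm estimate. A condition of this kind that covers realistic machine data remains to be found.

\appendix

\subsection{Proof of Proposition~\ref{prop_two}}

For $\delta=0$ and $\delta=\pi$, respectively, both equations (\ref{E:balance}) reduce to
\begin{equation}\label{E:scalar}
T_1=F\bar\omega+\psi^2\bar\omega\,\Re Y_\pm(\bar\omega).
\end{equation}
The right side is continuous, vanishes at $0$, and tends to $+\infty$ with $\bar\omega$. So (\ref{E:scalar}) has a positive root for each sign. The two cycles are disjoint compact invariant sets, and a solution on one does not converge to the other. For $\delta=\pi$, exchanging the two halves reverses the sign of the forcing in (\ref{E:network}), and hence of the sinusoidal response $\vect z$. This gives $V_5=0$ and $I_7=-I_6$. \hfill$\square$

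\subsection{Proof of Proposition~\ref{prop_topology}}

Suppose an equilibrium of (\ref{E:reduced}) is stable and globally attractive, with angle $\bar\delta_2\in\mathbb T$. By stability, it has an open neighborhood $O$ from which $\delta_2$ never reaches $\bar\delta_2+\pi$. Take a loop of initial states along which $\delta_2$ winds once around $\mathbb T$. The open sets of states that lie in $O$ at time $t$, for $t\geq0$, cover the loop, so finitely many do. At the largest of the corresponding times, the whole transported loop avoids $\delta_2=\bar\delta_2+\pi$ and has winding number zero. This is impossible, because the flow is a homotopy. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop_slip}}

\noindent(i) We use averaging. Assume $T_1<T_2$, and let $\varphi(\omega)=F\omega+\psi^2\omega\Re Y_{11}(\omega)$. This function is continuous, vanishes at $0$, and tends to $+\infty$. Hence there are $\alpha_1<\beta_1<\alpha_2<\beta_2$ with $\varphi(\alpha_k)<T_k<\varphi(\beta_k)$. Choose $\varepsilon,\eta>0$, with $3\eta$ less than each of the three gaps, such that
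\begin{align*}
T_k-\varphi&\geq2\varepsilon&&\text{on }[\alpha_k,\alpha_k+\eta],\\
T_k-\varphi&\leq-2\varepsilon&&\text{on }[\beta_k-\eta,\beta_k].
\end{align*}
Let $K$ be the compact set of states with $\|\vect x\|\leq\rho$, $\omega_k\in[\alpha_k,\beta_k]$, and arbitrary angles. It has nonempty interior. Write (\ref{E:swing}) as $\dot\omega_k=f_k/J$, and regard $1/J$ as a parameter.

When $1/J=0$, the speeds are constant and (\ref{E:network}) is a stable linear system driven by two sinusoids. Then $f_k$ is the sum of $T_k-\varphi(\omega_k)$, a sinusoid of frequency $\omega_2-\omega_1\geq\alpha_2-\beta_1$, and an exponentially decaying term. The amplitudes are bounded on $K$. We can therefore fix $t_1>0$ such that, for all initial states in $K$, the mean $\bar f_k$ of $f_k$ over $[0,t_1]$ is within $\varepsilon$ of $T_k-\varphi(\omega_k(0))$.

By continuous dependence on $1/J$, uniformly on $K\times[0,t_1]$, all sufficiently large $J$ give
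\begin{gather*}
|\bar f_k-T_k+\varphi(\omega_k(0))|<2\varepsilon,\\
|\omega_k(t)-\omega_k(0)|<\eta\quad\text{for }0\leq t\leq t_1.
\end{gather*}
Now $\omega_k(t_1)-\omega_k(0)=t_1\bar f_k/J$. A speed starting within $\eta$ of an endpoint of $[\alpha_k,\beta_k]$ has thus moved inward by less than $\eta$ at time $t_1$. Any other speed cannot reach an endpoint. Together with (\ref{E:ball}), this shows that the time-$t_1$ map sends $K$ into itself. Consequently, $\omega_2-\omega_1\geq\alpha_2-\beta_1-2\eta>0$ for all $t\geq0$.

\noindent(ii) Two solutions with the same middle-bus voltage combine into a solution of the merged system. Running the given cycle in both copies gives a synchronized cycle.

The four arms differ only in their torques, so we may instead pair the two arms with torque $T_1$ and the two with torque $T_2$. Run each pair on its antiphase cycle from Proposition~\ref{prop_two}. Both have $V_5=0$, so they combine into a solution. Their frequencies solve (\ref{E:scalar}) with the same right side and different left sides, and hence differ. \hfill$\square$

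\subsection{Proof of Lemma~\ref{lem_main}}

Subtracting the equations gives
\begin{align*}
\Delta\dot{\vect y}&=-\matr A\Delta\vect y-j\omega_1\Delta\vect y-j\Delta\omega_1\tilde{\vect y}+\sum_k\Delta(e^{j\delta_k})\vect g_k,\\
J_k\Delta\dot\omega_k&=-F_k\Delta\omega_k\\
&\quad+a_k\Im\{e^{-j\delta_k}\Delta y_k+\Delta(e^{-j\delta_k})\tilde y_k\}.
\end{align*}
The term $-j\omega_1\Delta\vect y$ does not change $\|\Delta\vect y\|$. Also, $|\Delta(e^{\pm j\delta_k})|\leq\|\Delta\delta\|_\infty$ and $\sum_k\|\vect g_k\|\leq\gamma r$. Therefore
\begin{align*}
\tfrac{d}{dt}\|\Delta\vect y\|&\leq-\gamma\|\Delta\vect y\|+r\|\Delta\omega\|_1+\gamma r\|\Delta\delta\|_\infty,\\
J_k\tfrac{d}{dt}|\Delta\omega_k|&\leq-F_k|\Delta\omega_k|+a_k\|\Delta\vect y\|+a_kr\|\Delta\delta\|_\infty .
\end{align*}
Adding these with weights $p$ and $q$ yields
\begin{align*}
\dot N\leq{}&-(p\gamma-qa)\|\Delta\vect y\|-\sum_k(qF_k-pr)|\Delta\omega_k|\\
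&+(p\gamma+qa)r\|\Delta\delta\|_\infty .
\end{align*}
Here $p\gamma-qa=p\gamma/2\geq\lambda p$ and $(p\gamma+qa)r=3qar=\kappa$. Moreover, $pr=2\kappa/(3\gamma)<\frac13$ and $qF_k/2\geq\frac43$, so
\begin{equation*}
qF_k-pr\geq qF_k/2+1\geq\lambda qJ_k+1 .
\end{equation*}
This proves (\ref{E:key}). Differentiating (\ref{E:y})--(\ref{E:omega}) in time gives the two opening identities with $\frac d{dt}$ in place of $\Delta$ and $\vect y$ in place of $\tilde{\vect y}$. The same bounds then prove the last assertion. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop_angles}}

\noindent(i) For constant $\delta$, the bound (\ref{E:ball}) still holds for $\|\vect y\|$. The closed set $\{(\vect y,\omega):\|\vect y\|\leq r\}$ is thus forward invariant and contains all equilibria. By (\ref{E:key}), the time-$t$ map contracts it by the factor $e^{-\lambda t}$ in the norm $N$. These maps commute, so their unique fixed points coincide and give the unique equilibrium. Linearizing the contraction estimate there shows that the Jacobian is Hurwitz. The implicit function theorem gives smoothness.

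\noindent(ii) Necessity is clear. If $\delta(t)\to\bar\delta$, apply (\ref{E:key}) with the constant input $\tilde\delta=\bar\delta$ and its equilibrium. Then $\dot N\leq-\lambda N+o(1)$, so $N\to0$. The solution of (\ref{E:reduced}) thus has a limit, which must be an equilibrium. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop_final}}

Regard $\delta$ as a real variable. In either case of Lemma~\ref{lem_main}, applied to solutions of (\ref{E:reduced}), put $U=N-|\Delta\delta|$. By (\ref{E:delta}), $\frac d{dt}|\Delta\delta|\geq-\|\Delta\omega\|_1$. Since $\kappa<\lambda$, (\ref{E:key}) gives
\begin{equation}\label{E:cone}
\dot U\leq-\lambda U .
\end{equation}
So once $U$ is negative it stays negative, and $\Delta\delta$ cannot vanish afterwards.

\noindent\textbf{1.} \emph{Along every solution, $\delta$ converges or is eventually strictly monotone.} Start at a time after which $\|\vect y\|\leq r$, and use $U=N(\dot{\vect y},\dot\omega)-|\dot\delta|$. If $U$ is ever negative, then $\dot\delta$ has no later zero. Otherwise $|\dot\delta|\leq N$ at all times, and (\ref{E:key}) gives $\dot N\leq-(\lambda-\kappa)N$. In that case $\dot\delta$ decays exponentially and $\delta$ converges.

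\noindent\textbf{2.} \emph{If a synchronized cycle exists, $\delta$ is bounded.} Let $(\bar{\vect y},\bar\omega,\bar\delta)$ be an equilibrium of (\ref{E:reduced}); by (\ref{E:ball}), $\|\bar{\vect y}\|\leq\rho$. Compare the given solution with the equilibria $(\bar{\vect y},\bar\omega,\bar\delta+2\pi\ell)$, $\ell\in\mathbb Z$. The function $N$ does not depend on $\ell$, so $U(0)<0$ for all large $|\ell|$. By (\ref{E:cone}), $\delta(t)$ never equals $\bar\delta+2\pi\ell$ for these $\ell$. One such value above $\delta(0)$ and one below confine $\delta(t)$.

\noindent\textbf{3.} By step 1, a bounded $\delta$ converges. By Proposition~\ref{prop_angles}(ii), the solution then converges to a synchronized cycle. With step 2 this proves (i). If no cycle exists, $\delta$ must be unbounded, and step 1 proves (ii).

\noindent\textbf{4.} At an equilibrium, write the real Jacobian of (\ref{E:reduced}) in the variables $(\vect y,\omega)$ and $\delta$ as
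\begin{equation*}
\begin{bmatrix}\matr P&\vect b\\ \vect c^\tran&0\end{bmatrix}.
\end{equation*}
By Proposition~\ref{prop_angles}(i), $\matr P$ is Hurwitz, and implicit differentiation gives $h'=-\vect c^\tran\matr P^{-1}\vect b$. For real $s\geq0$, the characteristic polynomial equals
\begin{equation*}
\det(s\matr I-\matr P)\,\big[s-\vect c^\tran(s\matr I-\matr P)^{-1}\vect b\big].
\end{equation*}
The bracket is continuous, equals $-h'$ at $s=0$, and tends to $+\infty$. If $h'>0$, there is therefore a positive eigenvalue.

We use the center-stable manifold theorem~\cite[Thm.~III.7]{Shub}: if a fixed point of a smooth diffeomorphism has an eigenvalue of modulus greater than one, then the points whose forward iterates all stay sufficiently near it lie on a $C^1$ submanifold of positive codimension. Apply this to the time-one map. Every initial state attracted to the equilibrium lies in one of countably many preimages of that submanifold, and their union has measure zero. Restoring the coordinate $\theta_1$ preserves this property.

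Finally, if $h$ has exactly two zeros on $\mathbb T$ and both are simple, then $h'$ has opposite signs at them. By (i), every solution not attracted to the cycle with $h'>0$ converges to the other. This proves (iii). \hfill$\square$

\end{document}
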